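# Multiscale extended cross-validation in Gaussian local polynomial fitting: slowly varying bandwidths for derivatives of rough curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Gijbels expanded the conditional mean of their Extended Cross-Validation criterion, and deduced that residual sums of squares determine the optimal bandwidth for a derivative of a regression curve. Their expansion requires $p+1$ derivatives for a fit of degree $p$, and a locally constant variance. For Gaussian weights we remove both requirements. An exact identity expresses the integrated squared bias through residual sums of squares at smaller bandwidths. The resulting multiscale criterion equals the mean integrated squared error, up to a term free of the bandwidth and a vanishing relative error. This holds for the observed criterion, simultaneously over all bandwidth functions with slope $o(1/\log n)$ and values in a polynomial range. The regression function need only be bounded, with the derivative of interest square integrable. The selected bandwidth attains the smallest loss in this class, up to a factor tending to one. We assume that the degree exceeds the order of the derivative by an odd number, that the errors are sub-Gaussian, that the design density and variance are positive and Hölder continuous, and that the loss is smoothly weighted in the interior of the design.

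*Key words and phrases:* Derivative estimation, heat semigroup, local polynomial regression, oracle inequality, residual squares criterion, variable bandwidth.

## 1 Introduction

### 1.1 Objectives

The error of an estimated derivative cannot be checked directly against the responses, which makes its bandwidth hard to choose. Fan and Gijbels (1993, 1995) approached this problem through the residuals of the local fit. Their Theorem 1 shows that the conditional mean of a penalized residual sum of squares, the Extended Cross-Validation (ECV) criterion, involves the same unknowns as the asymptotic mean squared error. The two minimizers then differ by a known adjusting constant.

That argument rests on a Taylor expansion of order $p+1$ and on local homoscedasticity. It does not apply at jumps or cusps, where a variable bandwidth is most useful. Nor does it control the fluctuations of the criterion about its mean.

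We prove a counterpart of their theorem without these limitations. The adjusting constant is replaced by an explicit integral over bandwidths. The new criterion then follows the actual risk of the estimator of $m^{(\nu)}$ for every bounded $m$ with $m^{(\nu)}\in L^2$. Some such condition is needed for the loss to be finite. The approximation holds with high probability, allows a nonconstant variance, and is uniform over slowly varying bandwidth functions.

For smooth curves, Fan, Gijbels, Hu and Huang (1996) found the rate and limit law of the two-stage Fan–Gijbels selector. Transferring a bandwidth from one derivative to another by a constant goes back to Müller, Stadtmüller and Schmitt (1987). Rules for choosing one global smoothing parameter for a derivative were given by Rice (1986), Charnigo, Hall and Srinivasan (2011) and Henderson et al. (2015). See also Murin and Ercan (2026), who choose the length of a differentiating filter by a Stein-type risk estimate. For the curve itself, cross-validation was studied by Härdle and Marron (1985), and with varying bandwidths by Vieu (1991) and Fan, Hall, Martin and Patil (1996).

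Other methods need little smoothness. Those of Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997) and Chatterjee, Goswami and Mukherjee (2024) adapt locally, up to constant or logarithmic factors. The last of these also uses differences of residual sums of squares. Comte and Marie (2021) select a global model dimension for the first derivative under random design, with an oracle bound up to a constant factor. Cavalier et al. (2002) obtain leading constant one for linear filters in the Gaussian sequence model. We know of no earlier result that gives constant one for a derivative, against variable bandwidths, under an unknown random design and without additional smoothness.

The gain has a price. The theorem of Fan and Gijbels allows a general kernel and concerns a single point. Ours concerns a modified criterion with Gaussian weights, averaged over an interior window. The window may shrink, but it must exceed the largest bandwidth by a power of $\log n$.

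Section 2 presents the criterion and the main theorem, and Section 3 gives the identity behind it. Selection rules follow in Section 4 and two examples in Section 5. The proofs are gathered in Section 6.

### 1.2 Local polynomial fits with Gaussian weights

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair satisfying
$$Y=m(X)+\sigma(X)\varepsilon .$$
Here $X$ has density $f$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. The target is $m^{(\nu)}$. The degree $p>\nu$ of the fit is such that $p-\nu$ is odd, and we write
$$q=p+1=\nu+2k,\qquad k\ge1 .$$

Let $\varphi$ be the standard normal density. For a point $x$ and a bandwidth $g$, put $z_i=(X_i-x)/g$, $s_n(x;g)=\sum_i\varphi(z_i)$ and
$$\mathrm{RSS}_j(x;g)=\frac1{s_n(x;g)}\min_{\deg Q\le j}\sum_{i=1}^n\{Y_i-Q(X_i)\}^2\varphi(z_i).$$
The estimator is $\hat m_\nu(x;g)=Q^{(\nu)}(x)$, where $Q$ is the minimizing polynomial for $j=p$. For a weight $w$ and a bandwidth function $h(\cdot)$, let
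$$\mathrm{ISE}(h)=\int w(x)\{\hat m_\nu(x;h(x))-m^{(\nu)}(x)\}^2dx,\qquad \mathrm{MISE}(h)=E_X\,\mathrm{ISE}(h),$$
where $E_X$ is expectation given $X_1,\dots,X_n$, with $h$ held fixed.

## 2 Multiscale Extended Cross-Validation

With $\beta_{p+1}=m^{(p+1)}(x_0)/(p+1)!$ and kernel constants $C_p$ and $a_0$, the expansion of Fan and Gijbels reads
$$E_X\,\mathrm{ECV}(x_0;h)=\sigma^2(x_0)+C_p\beta_{p+1}^2h^{2p+2}+\frac{(p+1)a_0\sigma^2(x_0)}{nhf(x_0)}+o_P\Big(h^{2p+2}+\frac1{nh}\Big).\tag{2.1}$$
We seek a statistic with a similar expansion in which the MISE itself appears. Its main ingredient is the gain in fit from one extra degree,
$$\Delta(x;g)=\mathrm{RSS}_p(x;g)-\mathrm{RSS}_{p+1}(x;g).$$

Let $B$ have the Beta$(k,k)$ distribution, and set
$$\rho(s)=P\{2\max(B,1-B)\le s^{-2}\},\qquad \mu=\frac{2(p+1)!}{(p-\nu)!},\qquad \lambda=\sqrt{\frac2\pi}\sum_{l=0}^{k-1}\frac{(2\nu+2l-1)!!}{2^l\,l!},$$
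with $(-1)!!=1$. The function $\rho$ is Lipschitz, equals one for $s\le1/\sqrt2$, and vanishes for $s\ge1$. With $h_{\max}$ the largest bandwidth considered, the Multiscale Extended Cross-Validation criterion is
$$\mathrm{MECV}(x;h)=\frac{\lambda\,\mathrm{RSS}_p(x;h)}{h^{2\nu}s_n(x;h)}-\mu\int_{h/\sqrt2}^{h_{\max}}\{1-\rho(g/h)\}\,\Delta(x;g)\,\frac{dg}{g^{2\nu+1}} .\tag{2.2}$$
Its integrated version is
$$\mathrm{IMECV}(h)=\int w(x)\,\mathrm{MECV}(x;h(x))\,dx .$$
The integral in (2.2) credits a bandwidth for the structure it resolves at coarser scales. The first term charges it for noise, in the manner of Mallows (1973). Table 1 lists the constants for low degrees.

*Table 1: Constants of the criterion, with $y=s^{-2}-1$.*

| $(p,\nu)$ | $\mu$ | $\lambda\sqrt{\pi/2}$ | $\rho(s)$ on $[1/\sqrt2,1]$ |
|---|---|---|---|
| (1,0) | 4 | 1 | $y$ |
| (2,1) | 12 | 1 | $y$ |
| (3,2) | 48 | 3 | $y$ |
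| (3,0) | 8 | 3/2 | $(3y-y^3)/2$ |
| (4,1) | 40 | 5/2 | $(3y-y^3)/2$ |

Fix an interval $[c,d]$, constants $L\ge1$ and $0<\gamma\le1/2$, and positive sequences with
$$n^{\gamma-1}\le h_{\min}\le h_{\max}\le n^{-\gamma},\qquad \eta_n\log n\to0 .$$
Let $\mathcal H_n$ be the set of functions $h:\mathbb R\to[h_{\min},h_{\max}]$ with $|h(x)-h(y)|\le\eta_n|x-y|$. We use the following conditions.

**(A1)** The functions $f$ and $\sigma\ge0$ are at most $L$ on $\mathbb R$ and at least $1/L$ on $[c,d]$. For $x\in[c,d]$ and $y\in\mathbb R$,
$$|f(y)-f(x)|+|\sigma(y)-\sigma(x)|\le L|y-x|^\gamma .$$

**(A2)** $|m|\le L$, and the weak derivative $m^{(\nu)}$ satisfies $\int(m^{(\nu)})^2\le L$.

**(A3)** $E\exp(\varepsilon^2/L)\le2$.

**(A4)** The weight $w=w_n\ge0$ is continuously differentiable, vanishes outside $[c,d]$, has maximum one, and satisfies $h_{\max}|w'|\le\eta_n(w+n^{-2\nu-2})$.

To illustrate (A4), let $w_0(u)=\exp\{1-1/(1-u^2)\}$ for $|u|<1$, and $w_0=0$ elsewhere. Then $|w_0'|\le2w_0(1+|\log w_0|)^2$. Hence, with $\eta_n=(\log n)^{-2}$, a weight $w_0((x-x_0)/l_n)$ supported in $[c,d]$ qualifies for large $n$ if $l_n\ge h_{\max}(\log n)^5$. This covers fixed windows and windows shrinking to $x_0$.

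Put
$$\delta_n=(\eta_n\log n)^{1/3}+n^{-\gamma^2/4}.$$
Throughout, $C$ and $n_0$ depend only on $p$, $L$, $\gamma$, $d-c$ and the sequence $(\eta_n)$.

**Theorem 1**

*Assume (A1)–(A4) and $n\ge n_0$. With probability at least $1-1/n$, there is a number $A_n$, not depending on $h$, such that*
$$\big|\mathrm{IMECV}(h)-A_n-\mathrm{MISE}(h)\big|\le C\delta_n\,\mathrm{MISE}(h)\qquad\text{for all }h\in\mathcal H_n .$$
*Without (A3), the same statement holds for $E_X\,\mathrm{IMECV}(h)$.*

The number $A_n$ plays the part of $\sigma^2(x_0)$ in (2.1) and has no effect on the minimizer. The constants are the same for all $m$ satisfying (A2). The curve may therefore depend on $n$ and have features at any scale.

## 3 Assessing the bias through residual sums of squares

Consider the population version of the local fit. Put
$$R_j(x;g)=\min_{\deg Q\le j}\int(m-Q)^2(x+gz)\,\varphi(z)\,dz,$$
and let $\Pi_{x,g}$ be the minimizer for $j=p$. The population bias and gain in fit are
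$$b(x;g)=\Pi_{x,g}^{(\nu)}(x)-m^{(\nu)}(x),\qquad D(x;g)=R_p(x;g)-R_{p+1}(x;g).$$
Accumulating the gains over bandwidths below $h$ gives
$$S(x;h)=\mu\int_0^h\rho(g/h)\,D(x;g)\,\frac{dg}{g^{2\nu+1}},\qquad \mathcal B(h)=\int w(x)S(x;h(x))\,dx .$$

**Theorem 2**

*Assume (A2).*

*(a) For every constant $h>0$,*
$$\int_{\mathbb R} b(x;h)^2dx=\int_{\mathbb R}S(x;h)\,dx .$$

*(b) If also (A4) holds and $n\ge n_0$, then for every $h\in\mathcal H_n$,*
$$\Big|\int w(x)\,b(x;h(x))^2dx-\mathcal B(h)\Big|\le C\eta_n\{\mathcal B(h)+n^{-2\nu-2}\}.$$

For a smooth curve, $D(x_0;g)=(p+1)!\,\beta_{p+1}^2g^{2p+2}+o(g^{2p+2})$. This is the bias term of (2.1), since $C_p=(p+1)!$ for Gaussian weights. The integral defining $S$ then reduces, to first order, to a fixed multiple of $h^{-2\nu}D(x_0;h)$, which explains why an adjusting constant suffices. For a general curve $D$ need not follow a power law, and the whole integral is used.

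Measuring derivatives by local polynomial approximation errors over all scales is an idea of Dorronsoro (1985). Hytönen and Naor (2016) treated it with the heat semigroup, as we do. Theorem 2 identifies the cut-off $\rho$ that produces the bias of the estimator, and shows that the relation persists under a varying bandwidth.

## 4 Implementation

### 4.1 Selection rules

Choose a nonempty set $\mathcal G_n\subset\mathcal H_n$ whose restrictions to $[c,d]$ are closed under uniform convergence, and let
$$\hat h=\arg\min_{h\in\mathcal G_n}\mathrm{IMECV}(h).$$
The constant functions give a constant bandwidth selector, and $\mathcal G_n=\mathcal H_n$ gives a variable one. Since $\hat h$ depends on the responses, we also compare realized losses.

**Theorem 3**

*Assume (A1)–(A4) and $n\ge n_0$. With probability at least $1-1/n$,*
$$\mathrm{MISE}(\hat h)\le(1+C\delta_n)\inf_{h\in\mathcal G_n}\mathrm{MISE}(h),\qquad \mathrm{ISE}(\hat h)\le(1+C\delta_n^{1/5})\inf_{h\in\mathcal G_n}\mathrm{ISE}(h).$$

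### 4.2 Practical remarks

The rule needs no pilot bandwidth. One table of $\mathrm{RSS}_p$, $\mathrm{RSS}_{p+1}$ and $s_n$ serves every $\nu$ with $p-\nu$ odd. The criterion is additive in $x$, so on a grid the minimization under a slope constraint can be done by dynamic programming. Our theorems concern the exact minimizer and large $n$. We make no claim about small samples.

## 5 Examples

### 5.1 Constant bandwidth

A population calculation shows that no single adjusting constant suits all curves. Take $p=1$, $\nu=0$, a constant variance, and let $m$ be the indicator of an interval. By Plancherel's theorem, $\int R_1\,dx$ and $\int b^2dx$ have Fourier multipliers $1-e^{-u^2}(1+u^2)$ and $(1-e^{-u^2/2})^2$, with $u=h\omega$. As $h\to0$, this gives
$$\int R_1(x;h)\,dx\sim\frac h{\sqrt\pi},\qquad\int b(x;h)^2dx\sim\frac{2(\sqrt2-1)h}{\sqrt\pi}.$$
If $v/h$ is the integrated variance, the ECV penalty is $2v/h$. The ratio of the optimal bandwidth to the population ECV bandwidth therefore tends to $\{4(\sqrt2-1)\}^{-1/2}\approx0.777$. The adjusting constant for smooth curves is $1$. Theorem 1 covers both kinds of curve with the same criterion.

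### 5.2 Variable bandwidth

For smooth curves the selector attains the ideal local bandwidth risk, including its constant. It continues to do so in the presence of isolated singularities that are not too severe.

**Corollary**

*Assume (A1)–(A4) with a fixed weight $w$. Take $\eta_n=(\log n)^{-2}$, $\gamma<1/(2p+3)$, $h_{\min}=n^{\gamma-1}$, $h_{\max}=n^{-\gamma}$ and $\mathcal G_n=\mathcal H_n$. Let $m$ be fixed, with bounded and uniformly continuous derivatives up to order $p+1$ on each interval determined by finitely many break points. Suppose that its derivatives of order less than $j$ are continuous at these points, where $\nu\le j\le p$ and*
$$\frac{2\nu}{2j+1}<\frac{2\nu+1}{2p+3}.\tag{5.1}$$
*Then, in probability,*
$$n^{4k/(2p+3)}\,\mathrm{ISE}(\hat h)\to\int w(x)\inf_{y>0}\Big\{\Big(\frac{m^{(p+1)}(x)}{2^kk!}\Big)^2y^{4k}+\frac{V_0\,\sigma^2(x)}{f(x)\,y^{2\nu+1}}\Big\}dx,$$
*where $V_0$ is the variance constant in (6.5). If there are no break points, (5.1) is not needed.*

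For $\nu=0$ the curve may have jumps. For the slope estimated by local quadratic fitting, $m''$ may have jumps, and the rate $n^{-4/7}$ is retained with its ideal constant.

## 6 Justification of the criterion

Throughout, $n\ge n_0$. We write $R=R_p$, $\eta=\eta_n$, $\zeta=n^{-2\nu-2}$, and
$$w_*=(w+\zeta)1_{[c,d]},\qquad d\pi=g^{-2\nu-1}dg\,dx .$$
By (A4), $\log(w+\zeta)$ has slope at most $\eta/h_{\max}$. Since $w$ takes both values zero and one,
$$d-c\ge\frac{h_{\max}\log n}{\eta},\qquad \eta\ge\frac1{Cn},\qquad\int w\ge\frac{h_{\max}}2 .\tag{6.1}$$

### 6.1 Bias and residuals of the population fit

Let $P_tm(x)=\int m(x+\sqrt t\,z)\varphi(z)dz$ and $u_t=(P_tm)^{(q)}$, so that $\partial_tu_t=u_t''/2$. With $t=g^2$, the expansion in Hermite polynomials is
$$m(x+gz)=\sum_{j\ge0}g^j(P_tm)^{(j)}(x)\,\mathrm{He}_j(z)/j! .$$
Hence
$$R(x;g)=\sum_{j\ge q}\frac{t^j}{j!}\{(P_tm)^{(j)}(x)\}^2,\qquad D=a^2,\quad\text{where } a(x;g)=\frac{g^qu_t(x)}{\sqrt{q!}} .\tag{6.2}$$
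Differentiating the terms with $j\le p$ at $z=0$ gives
$$\Pi_{x,g}^{(\nu)}(x)=\sum_{l<k}\frac{(-t/2)^l}{l!}(P_tm)^{(\nu+2l)}(x),$$
a smoother with a Gaussian-based kernel in the sense of Wand and Schucany (1990). Its derivative in $t$ telescopes, and it tends to $m^{(\nu)}$ in $L^2$ as $t\to0$. Thus
$$b(x;g)=c_k\int_0^t\tau^{k-1}u_\tau(x)\,d\tau,\qquad c_k=\frac{(-1)^{k-1}}{2^k(k-1)!},\tag{6.3}$$
as an improper integral in $L^2$.

For any $F\ge0$, the substitution $\tau_1=2g^2v$, $\tau_2=2g^2(1-v)$ yields
$$c_k^2\int_0^{h^2}\!\!\int_0^{h^2}(\tau_1\tau_2)^{k-1}F\Big(\frac{\tau_1+\tau_2}2\Big)d\tau_1d\tau_2=\frac\mu{q!}\int_0^h\rho(g/h)\,g^{2q}F(g^2)\frac{dg}{g^{2\nu+1}} .\tag{6.4}$$
For $F(\tau)=u_\tau(x)^2$, the right side is $S(x;h)$.

The maps from $m$ to $g^\nu\Pi^{(\nu)}_{x,g}(x)$ and to $a(x;g)$ are convolutions. At $g=1$ their multipliers have moduli $|\omega|^\nu H(\omega)$ and $|\omega|^qe^{-\omega^2/2}/\sqrt{q!}$, where
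$$H(\omega)=e^{-\omega^2/2}\sum_{l<k}(\omega^2/2)^l/l! .$$
The squared $L^2$ norms of the two kernels are
$$V_0=\frac1{2\pi}\int\omega^{2\nu}H(\omega)^2d\omega,\qquad V_1=\frac1{2\pi q!}\int\omega^{2q}e^{-\omega^2}d\omega .\tag{6.5}$$
Now $1-H(\omega)=|c_k|\int_0^1\tau^{k-1}\omega^{2k}e^{-\tau\omega^2/2}d\tau$. So (6.4) with $F(\tau)=\omega^{2q}e^{-\tau\omega^2}$ gives
$$\frac\mu{q!}\int_0^\infty\rho(s)(s\omega)^{2q}e^{-s^2\omega^2}\frac{ds}{s^{2\nu+1}}=\omega^{2\nu}\{1-H(\omega)\}^2 .$$
With $\rho$ replaced by one, the left side equals $\omega^{2\nu}$ for $\omega\ne0$. Subtracting and integrating in $\omega$, we obtain
$$\mu V_1\int_0^\infty\{1-\rho(s)\}\frac{ds}{s^{2\nu+2}}=\frac1{2\pi}\int\omega^{2\nu}(2H-H^2)\,d\omega=\lambda-V_0 .\tag{6.6}$$
Plancherel's theorem also gives
$$\mu\iint a^2d\pi=\frac1{(2k-1)!}\int_{\mathbb R}\int_0^\infty\tau^{2k-1}u_\tau^2\,d\tau\,dx=\int(m^{(\nu)})^2\le L .\tag{6.7}$$

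The next lemma takes the place of Taylor's formula in bounding remainders.

**Lemma 1.** *For $h\in\mathcal H_n$ and $0<s\le4$,*
$$\int w_*(x)\{sh(x)\}^{-2\nu}R(x;sh(x))\,dx\le C\{\mathcal B(h)+\zeta\}.$$

*Proof.* Parseval's identity for the Hermite expansion of $u_\tau$ gives
$$P_{t-\tau}[u_\tau^2](x)=\sum_{l\ge0}\frac{(t-\tau)^l}{l!}\{u_t^{(l)}(x)\}^2,$$
which is nonincreasing in $\tau$. Integrating against $\tau^p/p!$ and using (6.2), we find, with $t=g^2$,
$$R(x;g)=\frac1{p!}\int_0^t\tau^pP_{t-\tau}[u_\tau^2](x)\,d\tau\le Cg^{2\nu}\int_0^{t/64}\tau^{2k-1}P_t[u_\tau^2](x)\,d\tau .$$
The integral in the lemma is therefore at most $C\iint\tau^{2k-1}u_\tau(y)^2G(y,\tau)\,dy\,d\tau$, where
$$G(y,\tau)=\int w_*(x)\,1\{\tau\le h(x)^2/4\}\,\frac1{sh(x)}\varphi\Big(\frac{x-y}{sh(x)}\Big)dx .$$

If $|x-y|\le h(x)\log n$, then $|h(y)-h(x)|\le h(x)/10$ and $w_*(x)\le2\{w(y)+\zeta\}$. These $x$ contribute at most $C\{w(y)+\zeta\}1\{\tau\le h(y)^2/2\}$ to $G$.

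For the other $x$, the argument $z$ of $\varphi$ satisfies $|z|\ge(\log n)/4$. The kernel then equals $|z|\varphi(z)/|x-y|\le n|z|\varphi(z)\le\zeta$. Hence
$$G(y,\tau)\le Cw(y)1\{\tau\le h(y)^2/2\}+C\zeta .$$
The first term yields at most $C\mathcal B(h)$, because $\rho=1$ on $(0,1/\sqrt2]$. The second yields at most $C\zeta$, by (6.7). □

### 6.2 Proof of Theorem 2

Plancherel's theorem gives $\int u_{\tau_1}u_{\tau_2}\,dx=\int u_{(\tau_1+\tau_2)/2}^2\,dx$. Part (a) follows from (6.3) and (6.4).

For fixed $n$ and $h$, both functionals in (b) are continuous in $m^{(\nu)}\in L^2$. For the first this holds because $h\ge h_{\min}$, and for the second by (6.7). We may thus replace $m$ by $P_\epsilon m$, which also satisfies (A2), and assume that $u_\tau(x)$ is smooth up to $\tau=0$.

Put $W(\alpha,\beta)=u_\alpha u_\beta'-u_\alpha'u_\beta$. For $\tau_1<\tau_2$, the heat equation gives
$$u_{\tau_1}u_{\tau_2}-u_{(\tau_1+\tau_2)/2}^2=\frac12\,\partial_x\int_0^{(\tau_2-\tau_1)/2}W(\tau_1+v,\tau_2-v)\,dv .$$
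Combine this with (6.3) and (6.4), and substitute $\alpha=\tau_1+v$, $\beta=\tau_2-v$. The result is the pointwise identity
$$b(x;\sqrt t)^2=S(x;\sqrt t)+\partial_xJ(x,t),\tag{6.8}$$
where $J$ is the continuously differentiable function
$$J(x,t)=c_k^2\iint_{0<\alpha<\beta<t}K_t(\alpha,\beta)W(\alpha,\beta)\,d\alpha\,d\beta,\qquad K_t(\alpha,\beta)=\int_0^{\min(\alpha,t-\beta)}\{(\alpha-v)(\beta+v)\}^{k-1}dv .$$
The kernel $K_t$ vanishes at $\beta=t$, and
$$0\le K_t\le C\alpha^k\beta^{k-1},\qquad0\le\partial_tK_t\le(\alpha t)^{k-1}1\{\alpha+\beta>t\}.$$

Let $\Phi_\alpha(x)=\alpha^{-\nu/2}R(x;\sqrt\alpha)^{1/2}$. The first two terms of the series in (6.2) show that $|u_\alpha|\le C\alpha^{-k}\Phi_\alpha$ and $|u'_\alpha|\le C\alpha^{-k-1/2}\Phi_\alpha$. So for $\alpha<\beta$,
$$|W(\alpha,\beta)|\le C\alpha^{-k-1/2}\beta^{-k}\Phi_\alpha\Phi_\beta .$$
Note that $\alpha+\beta>t$ forces $\beta>t/2$. Rescaling $\alpha$ and $\beta$ by $t$, we get
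$$|J|+t|\partial_tJ|\le C\sqrt t\iint_{0<\alpha<\beta<1}\big(\alpha^{-1/2}\beta^{-1}+\alpha^{-3/2}1\{\alpha+\beta>1\}\big)\Phi_{\alpha t}\Phi_{\beta t}\,d\alpha\,d\beta .\tag{6.9}$$
The factor in parentheses is integrable over the triangle.

Now take $t(x)=h(x)^2$. By (6.8) and integration by parts,
$$\int w\,b(x;h(x))^2dx-\mathcal B(h)=-\int\{w'J+w\,t'\,\partial_tJ\}(x,t(x))\,dx .$$
Here $|w'|\le\eta w_*/\sqrt t$ and $|t'|\le2\eta\sqrt t$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\int w_*\Phi_{\alpha t(x)}\Phi_{\beta t(x)}\,dx\le C\{\mathcal B(h)+\zeta\}$$
uniformly in $\alpha,\beta\in(0,1)$. Together with (6.9), this proves (b). □

### 6.3 The effect of the design

Let $\mathcal D=[c,d]\times[h_{\min}/2,4h_{\max}]$ and $\kappa=\gamma^2/3$. For $(x,g)\in\mathcal D$ put
$$r=m-\Pi_{x,g},\qquad T(x;g)=R(x;g)^{1/2}+(ng)^{-1/2},\qquad\langle F\rangle=\frac1{ng}\sum_i\varphi(z_i)F_i,$$
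where $F_i$ is the value of $F$ at the $i$th observation.

**Lemma 2.** *With probability at least $1-n^{-2}$, the following hold uniformly on $\mathcal D$ and for $0\le j\le2q$. Only (iii) uses (A3).*

*(i) $\sum_ie^{-z_i^2/4}\le Cng$. Up to errors $O(n^{-\kappa})$,*
$$\langle z^j\rangle=f(x)\!\int\! z^j\varphi,\qquad\langle\sigma^2\rangle=f(x)\sigma^2(x),\qquad\langle z^j\varphi(z)\sigma^2\rangle=f(x)\sigma^2(x)\!\int\! z^j\varphi^2 .$$

*(ii) $\langle z^jr\rangle=f(x)\int z^jr(x+gz)\varphi(z)dz+O(n^{-\kappa}T)$, and $\langle r^2\rangle\le C(R+n^{-2\kappa})$.*

*(iii) $\langle z^j\sigma\varepsilon\rangle=O(n^{-\kappa})$, and $\langle\sigma^2\varepsilon^2\rangle=f(x)\sigma^2(x)+O(n^{-\kappa})$.*

*Proof.* Fix $(x,g)$ and consider (ii). By (A1) and the Cauchy–Schwarz inequality, $E\langle z^jr\rangle$ is within $Cg^\gamma R^{1/2}$ of the stated main term.

Since $m$ is bounded, $|r(x+gz)|\le C(1+|z|)^p$. The summands $g^{-1}\varphi(z_i)z_i^jr(X_i)$ are thus bounded by $C/g$, and they have second moment at most $CR/g$. For any fixed $A$, Bernstein's inequality bounds the deviation from the mean by
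$$C\Big\{\Big(\frac{R\log n}{ng}\Big)^{1/2}+\frac{\log n}{ng}\Big\}\le Cn^{-\kappa}T,$$
outside an event of probability $n^{-A}$. In the same way, $\langle r^2\rangle\le C\{R+\log n/(ng)\}$.

The averages in (i) and (iii) have bias $O(g^\gamma)$. Their summands have $l$th absolute moments at most $l!\,C^lg^{1-l}$, so Bernstein's inequality gives deviations of order $\{\log n/(ng)\}^{1/2}$.

All these quantities, and $R$, are Lipschitz on $\mathcal D$ with constant at most $n^C$. For (iii) this holds on the event $\max_i|\varepsilon_i|\le n$. Since $T\ge n^{-1/2}$, a union bound over a grid of polynomial size completes the proof. □

On this event, the matrices $(\langle z^{j+l}\rangle)$ for the fits of degrees $p$ and $q$ are within $O(n^{-\kappa})$ of $f(x)$ times fixed positive definite matrices. Separating signal from noise, write
$$g^\nu(\hat m_\nu-m^{(\nu)})=\psi_0+\xi_0,\qquad\Delta=(\psi_1+\xi_1)^2,\qquad g^{\nu+1}\partial_g\hat m_\nu=\psi_2+\xi_2 .$$
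Here $\psi_1+\xi_1=\langle Q_qY\rangle/\langle1\rangle$, where $Q_q$ is the orthonormal polynomial of degree $q$ for $\langle\cdot\rangle/\langle1\rangle$. Its coefficients are within $O(n^{-\kappa})$ of those of $\mathrm{He}_q/\sqrt{q!}$.

Each noise term has the form
$$\xi=\sum_i\ell_i(x,g)\sigma(X_i)\varepsilon_i,\qquad|\ell_i|\le C(ng)^{-1}e^{-z_i^2/4}.\tag{6.10}$$
Indeed, $ng\,\ell_i$ is $\varphi(z_i)$ times a polynomial in $z_i$ of degree at most $p+2$ with bounded coefficients. For $\xi_2$ this uses
$$g\,\partial_g\{g^{-1}\varphi(z)z^j\}=g^{-1}\varphi(z)\{z^{j+2}-(j+1)z^j\}.$$

The estimator reproduces $\Pi_{x,g}$, and the other two linear functionals annihilate it. The Gaussian moments of $r$ are $O(R^{1/2})$, and they vanish for $j\le p$. Lemma 2 therefore gives
$$\psi_0=g^\nu b+O(n^{-\kappa}T),\qquad\psi_1=a+O(n^{-\kappa}T),\qquad\psi_2=O(T),\tag{6.11}$$
$$E_X\xi_j^2=\{V_j+O(n^{-\kappa})\}\frac{\sigma^2(x)}{ngf(x)}\quad(j=0,1),\qquad E_X\xi_2^2\le\frac C{ng}.\tag{6.12}$$

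Next, $\mathrm{RSS}_p^{1/2}$ is the distance from $r+\sigma\varepsilon$ to the polynomials of degree $p$, in the norm given by $\langle\cdot\rangle/\langle1\rangle$. By (ii), (iii) and $R\le L^2$,
$$\mathrm{RSS}_p=\sigma^2(x)+O(n^{-\kappa}+R^{1/2}).$$
As $R^{1/2}/(ng)\le(ng)^{-1/2}T^2$, it follows that
$$\frac{\mathrm{RSS}_p}{s_n}=\frac{\sigma^2(x)}{ngf(x)}+O(n^{-\kappa}T^2).\tag{6.13}$$
The same formula holds for $E_X\mathrm{RSS}_p$ without (A3). To see this, replace (iii) by $E_X\langle\sigma^2\varepsilon^2\rangle=\langle\sigma^2\rangle$ and $E_X\langle z^j\sigma\varepsilon\rangle^2\le C/(ng)$.

Define
$$U(h)=\int\frac{w\,\sigma^2}{nf\,h^{2\nu+1}}\,dx,\qquad\mathcal M(h)=\mathcal B(h)+V_0U(h).$$
By (6.1), $\mathcal M(h)\ge1/(Cn)$, which dominates both $\zeta$ and $\zeta n^{2\nu}$. Lemma 1 then gives
$$\int w_*\{sh(x)\}^{-2\nu}T(x;sh(x))^2dx\le C\mathcal M(h),\qquad\tfrac12\le s\le4 .\tag{6.14}$$
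From (6.11), (6.12), (6.14) and Theorem 2(b), we conclude that
$$\mathrm{MISE}(h)=\{1+O(\eta+n^{-\kappa})\}\,\mathcal M(h)\qquad\text{uniformly on }\mathcal H_n .\tag{6.15}$$

### 6.4 The effect of the noise

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Under (A3), for every fixed matrix $\Gamma$ and $y>0$,
$$P\{|\boldsymbol\varepsilon^T\Gamma\boldsymbol\varepsilon-\operatorname{tr}\Gamma|>y\}\le2\exp\{-C^{-1}\min(y^2/\|\Gamma\|_F^2,\;y/\|\Gamma\|)\},$$
where $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ and the norms are the Frobenius and operator norms.

Put $\delta=(\eta\log n)^{1/3}$ and $N=\delta/\eta$, so that $\delta^2N=\log n$.

**Lemma 3.** *Fix a design satisfying Lemma 2(i). Let $\xi$ be as in (6.10), and let $\psi(x,g)$ be determined by the design, with $\int_c^d\psi^2dx\le C$ for each $g$. Put $Z=2\psi\xi+\xi^2-E_X\xi^2$. With conditional probability at least $1-n^{-2}$,*
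$$\Big|\iint_{\mathcal D}w\chi Z\,d\pi\Big|\le C\Lambda\delta\iint_{\Omega_\chi}w_*\Big(\psi^2+\frac1{ng}\Big)d\pi+n^{-2}$$
*simultaneously for all $\Lambda\ge1$ and all measurable $\chi$ satisfying*
$$|\chi|\le1,\qquad|\chi(x,g)-\chi(y,g)|\le\Lambda\eta|x-y|/g .$$
*Here $\Omega_\chi$ is the set of $(x,g)\in\mathcal D$ such that $\chi(y,g)\ne0$ for some $y\in[c,d]$ with $|y-x|\le Ng$.*

*Proof.* For each $g$, divide $[c,d]$ into $\lceil(d-c)/(Ng)\rceil$ equal cells. By (6.1), their length lies between $Ng/2$ and $Ng$. For a cell $I$ we have $\int_I\xi^2dx=\boldsymbol\varepsilon^T\Gamma\boldsymbol\varepsilon$, where
$$\Gamma_{il}=\sigma(X_i)\sigma(X_l)\int_I\ell_i\ell_l\,dx .$$
This matrix is nonnegative definite. Since $\sum_l|\ell_l|\le C$ and $\int_I|\ell_i|dx\le C/n$, its absolute row sums are at most $C/n$. Also $\sum_i\ell_i^2\le C/(ng)$. Hence
$$\|\Gamma\|\le C/n,\qquad\operatorname{tr}\Gamma\le CN/n,\qquad\|\Gamma\|_F^2\le CN/n^2 .$$
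The variable $\int_I\psi\xi\,dx$ is sub-Gaussian with variance proxy at most $C\|\Gamma\|\int_I\psi^2$. Thus, for any fixed $A$, outside an event of probability $n^{-A}$,
$$|\boldsymbol\varepsilon^T\Gamma\boldsymbol\varepsilon-\operatorname{tr}\Gamma|\le\frac{C\delta N}n,\qquad\Big|\int_I\psi\xi\Big|\le C\delta\Big(\frac Nn\int_I\psi^2\Big)^{1/2}.$$
Call the cell good if both bounds hold. Put $M_I=\int_I\{\psi^2+1/(ng)\}dx$, which is at least $N/(2n)$. A good cell satisfies
$$\Big|\int_IZ\,dx\Big|\le C\delta M_I,\qquad\int_I|Z|\,dx\le CM_I .\tag{6.16}$$

For every cell, $E_X(\int_I|Z|)^2\le C$. There are at most $Cn$ cells for each $g$. By the Cauchy–Schwarz inequality, the integral of $|Z|\,d\pi$ over all bad cells and all $g$ has expectation at most $Cn^{2\nu+1-A/2}\log n$. For $A$ large, Markov's inequality shows that this integral is at most $n^{-2}$ with probability at least $1-n^{-2}$. This event does not involve $\chi$.

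A good cell on which $\chi(\cdot,g)$ is not identically zero lies in $\Omega_\chi$. On it, $|w\chi|\le C\min_Iw_*$. Because $\eta N=\delta$, the oscillation of $w\chi$ over the cell is at most $C\Lambda\delta\min_Iw_*$. So (6.16) gives
$$\Big|\int_Iw\chi Z\,dx\Big|\le C\Lambda\delta\,M_I\min_Iw_* .$$
Sum over the cells and integrate in $g$. □

The lemma applies to the three pairs $(\psi_j,\xi_j)$. Indeed, $T$ and $g^\nu\Pi_{x,g}^{(\nu)}(x)$ are bounded, and $m^{(\nu)}$ satisfies (A2). Denote the corresponding processes by $Z_j$. From now on we work on the event where Lemma 2 and these three bounds hold, which has probability at least $1-4n^{-2}$. By (6.1), the additive term $n^{-2}$ is at most $C\delta\mathcal M(h)$ for every $h\in\mathcal H_n$.

### 6.5 Proof of Theorem 1

Take $h_1,h_2\in\mathcal H_n$, and put
$$\mathcal M_+=\mathcal M(h_1)+\mathcal M(h_2),\qquad\chi(x,g)=\rho(g/h_1(x))-\rho(g/h_2(x)).$$
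By (2.2), (6.13) and (6.14),
$$\mathrm{IMECV}(h_1)-\mathrm{IMECV}(h_2)=\lambda\{U(h_1)-U(h_2)\}+\mu\iint w\chi\Delta\,d\pi+O(n^{-\kappa}\mathcal M_+).\tag{6.17}$$

Since $\rho$ varies only on $[1/\sqrt2,1]$, the function $\chi$ satisfies the conditions of Lemma 3 with $\Lambda=C$. Moreover, $\Omega_\chi$ is contained in
$$\Omega=\{(x,g):x\in[c,d],\ \tfrac12\min(h_1,h_2)(x)\le g\le2\max(h_1,h_2)(x)\}.$$
We have the three bounds
$$\iint_\Omega\frac{w_*}{ng}\,d\pi\le C\mathcal M_+,\qquad\iint_\Omega w_*a^2d\pi\le C\mathcal M_+,\qquad\iint_\Omega w_*T^2d\pi\le C\mathcal M_+\log n .\tag{6.18}$$
The first follows by integrating in $g$. For the second, the range $g\le h_i(x)/\sqrt2$ is controlled by the definition of $\mathcal B(h_i)$ and by (6.7). The range $h_i(x)/\sqrt2\le g\le2h_i(x)$ is controlled by $a^2\le R$ and Lemma 1. For the third, integrate Lemma 1 against $ds/s$ over $1/(2n)\le s\le2$, and add the first bound.

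By (6.11), (6.12) and $|a|\le T$,
$$\Delta=a^2+\frac{V_1\sigma^2(x)}{ngf(x)}+Z_1+O(n^{-\kappa}T^2).$$
We insert these four terms into the integral in (6.17).

- The first contributes exactly $\mathcal B(h_1)-\mathcal B(h_2)$.
- The second contributes exactly $-(\lambda-V_0)\{U(h_1)-U(h_2)\}$, by (6.6).
- The third contributes $O(\delta\mathcal M_+)$, by Lemma 3, (6.18) and $\psi_1^2\le2a^2+Cn^{-2\kappa}T^2$.
- The fourth contributes $O(n^{-\kappa}\mathcal M_+\log n)$, by (6.18).

Therefore
$$\mathrm{IMECV}(h_1)-\mathrm{IMECV}(h_2)=\mathcal M(h_1)-\mathcal M(h_2)+O(\delta_n\mathcal M_+).$$
Choose $h_2$ with $\mathcal M(h_2)\le2\inf_{\mathcal H_n}\mathcal M$, and set $A_n=\mathrm{IMECV}(h_2)-\mathcal M(h_2)$. Then $\mathcal M_+\le3\mathcal M(h_1)$, and (6.15) gives the first assertion.

For the conditional mean the term $Z_1$ drops out. Neither Lemma 3 nor Lemma 2(iii) is then needed, so (A3) can be omitted. □

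### 6.6 Proof of Theorem 3

On our event the criterion is continuous in $h$, so a minimizer exists by the Arzelà–Ascoli theorem. The MISE bound follows directly from Theorem 1. For the ISE bound, it suffices to show that
$$\mathrm{ISE}(h)=\{1+O(\delta_n^{1/5})\}\,\mathrm{MISE}(h)\qquad\text{uniformly on }\mathcal H_n .\tag{6.19}$$
We apply Lemma 3 twice, with $\chi(x,g)=\chi_0(g/h(x))$ and $\chi_0$ supported in $[3/4,3]$. In both cases $\Omega_\chi\subset\{h/2\le g\le4h\}$.

First let $\chi_0$ be a fixed Lipschitz function with values in $[0,1]$ that equals one on $[1,2]$. Lemma 3 for $Z_2$, together with (6.11), (6.12) and (6.14), gives
$$\iint_{h\le g\le2h}w\,(g\,\partial_g\hat m_\nu)^2\,\frac{dg}g\,dx\le C\mathcal M(h).$$
The conditional mean of the left side obeys the same bound. Let $0<\theta\le1$. The Minkowski and Cauchy–Schwarz inequalities then show that, for $1\le s\le1+\theta$,
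$$|\mathrm{ISE}(sh)^{1/2}-\mathrm{ISE}(h)^{1/2}|+|\mathrm{MISE}(sh)^{1/2}-\mathrm{MISE}(h)^{1/2}|\le C\{\theta\mathcal M(h)\}^{1/2}.\tag{6.20}$$

Next, the conditional bias $g^{-\nu}\psi_0$ satisfies
$$\int w_*\{sh(x)\}^{-2\nu}\psi_0(x,sh(x))^2dx\le C\mathcal M(h),\qquad\tfrac12\le s\le4 .$$
For $s=1$ this follows from (6.15), since the part with weight $\zeta$ is $O(\zeta n^{2\nu})$. It extends to the other $s$ by (6.14), because $g\,\partial_g(g^{-\nu}\psi_0)=g^{-\nu}\psi_2=O(g^{-\nu}T)$.

Now let $\chi_0$ be the tent of height one on $[1,1+\theta]$, so that $\Lambda=C/\theta$. Lemma 3 for $Z_0$ gives
$$\Big|\int\chi_0(s)\{\mathrm{ISE}(sh)-\mathrm{MISE}(sh)\}\frac{ds}s\Big|\le\frac{C\delta}\theta\,\mathcal M(h).$$
Divide by $\int\chi_0(s)\,ds/s\ge\theta/4$, and use (6.20) and (6.15). This yields
$$\mathrm{ISE}(h)^{1/2}=\mathrm{MISE}(h)^{1/2}\{1+O(\theta^{1/2}+\delta\theta^{-2})\}.$$
Taking $\theta=\delta_n^{2/5}$ proves (6.19). □

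### 6.7 Proof of the Corollary

Here the constants may depend on $m$. By Theorems 2(b) and 3, (6.15) and (6.19), it suffices to find the limit of
$$n^{4k/(2p+3)}\inf_{h\in\mathcal H_n}\Big\{\int w\,b(x;h(x))^2dx+V_0U(h)\Big\}.$$
Let $e(x)$ be the distance from $x$ to the break points, with $e=\infty$ if there are none. Taylor's formula gives $|b(x;g)|\le Cg^{j-\nu}$. Uniformly for $g\in[h_{\min},h_{\max}]$ and $e(x)\ge g\log n$, it also gives
$$|b(x;g)|=g^{2k}\Big\{\frac{|m^{(q)}(x)|}{2^kk!}+o(1)\Big\},\tag{6.21}$$
because the Gaussian tail beyond $\log n$ is smaller than every power of $1/n$. The constant is read off from (6.3).

For the lower bound, discard a fixed neighbourhood of the break points. Minimize the integrand pointwise using (6.21), and then shrink the neighbourhood.

For the upper bound, let $y(\cdot)$ be Lipschitz and bounded away from zero and infinity. Put $h_0=\max(h_{\min},n^{-1/(2j+1)})$ and
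$$h(x)=\min\{n^{-1/(2p+3)}y(x),\ h_0+\eta\,e(x)\}.$$
This function lies in $\mathcal H_n$ for large $n$.

Where $e(x)<h(x)\log n$, we have $e(x)\le2h_0\log n$ and $h(x)\le2h_0$. These points contribute $O(h_0^{2(j-\nu)+1}\log n)$ to the squared bias. Elsewhere (6.21) applies, with $h(x)\le n^{-1/(2p+3)}y(x)$. The second term of the minimum adds $O\{\log n/(n\eta h_0^{2\nu})\}$ to the variance.

Both extra terms are $O(n^{-1+2\nu/(2j+1)}\log^3n)$ if $j\ge1$, and $O(n^{\gamma-1}\log^3n)$ if $j=0$. By (5.1) and the choice of $\gamma$, they are negligible relative to
$$n^{-4k/(2p+3)}=n^{-1+(2\nu+1)/(2p+3)}.$$
They are absent when there are no break points.

The upper limit is thus at most the integral in the Corollary, with the infimum replaced by the value at $y(x)$. Finally, approximate the pointwise minimizer, truncated to $[1/M,M]$, by Lipschitz functions, and let $M\to\infty$. □

## References

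Cavalier, L., Golubev, G.K., Picard, D. and Tsybakov, A.B. (2002). Oracle inequalities for inverse problems. *Ann. Statist.*, **30**, 843–874.

Charnigo, R., Hall, B. and Srinivasan, C. (2011). A generalized $C_p$ criterion for derivative estimation. *Technometrics*, **53**, 238–253.

Chatterjee, S., Goswami, S. and Mukherjee, S.S. (2024). A new approach to locally adaptive polynomial regression. arXiv:2412.19802.

Comte, F. and Marie, N. (2021). On a projection estimator of the regression function derivative. arXiv:2106.13293.

Dorronsoro, J.R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.*, **95**, 21–31.

Fan, J. and Gijbels, I. (1993, 1995). Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. Mimeo Series #2301, University of North Carolina; *J. Roy. Statist. Soc. B*, **57**, 371–394.

Fan, J., Gijbels, I., Hu, T.-C. and Huang, L.-S. (1996). A study of variable bandwidth selection for local polynomial regression. *Statist. Sinica*, **6**, 113–127.

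Fan, J., Hall, P., Martin, M.A. and Patil, P. (1996). On local smoothing of nonparametric curve estimators. *J. Amer. Statist. Assoc.*, **91**, 258–266.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, **6**, 135–170.

Härdle, W. and Marron, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.*, **13**, 1465–1481.

Henderson, D.J., Li, Q., Parmeter, C.F. and Yao, S. (2015). Gradient-based smoothing parameter selection for nonparametric regression estimation. *J. Econometrics*, **184**, 233–241.

Hytönen, T. and Naor, A. (2016). Heat flow and quantitative differentiation. arXiv:1608.01915.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

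Mallows, C.L. (1973). Some comments on $C_p$. *Technometrics*, **15**, 661–675.

Müller, H.-G., Stadtmüller, U. and Schmitt, T. (1987). Bandwidth choice and confidence intervals for derivatives of noisy data. *Biometrika*, **74**, 743–749.

Murin, Y. and Ercan, A.O. (2026). Adaptive derivative estimation via Stein's unbiased risk. arXiv:2606.09829.

Rice, J.A. (1986). Bandwidth choice for differentiation. *J. Multivariate Anal.*, **19**, 251–264.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

Vieu, P. (1991). Nonparametric regression: optimal local bandwidth choice. *J. Roy. Statist. Soc. B*, **53**, 453–464.

Wand, M.P. and Schucany, W.R. (1990). Gaussian-based kernels. *Canad. J. Statist.*, **18**, 197–204.
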